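# Moment Estimators Attain the Computational Efficiency Bound for Gaussian Mixtures Below the Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment estimators for Gaussian mixtures are usually viewed as giving up statistical efficiency to save computation. This applies to the optimally weighted generalized method of moments (GMM), and even more to the diagonally-weighted version (DGMM) of Zhang, Mickelin, Xu and Singer. We show that at low signal-to-noise ratio (SNR), almost nothing is given up that an efficient algorithm could have used. Consider a mixture, with any number of components, in which a single observation at slightly higher SNR cannot be efficiently told apart from noise. We prove that no estimator of quasi-polynomial complexity extracts more information per observation than GMM with $L$ moment orders, up to an error that is stretched-exponentially small in $L$ and independent of the dimension. When the signal amplitude is a small fraction $\rho$ of the detection threshold, DGMM on debiased moments is optimal up to a factor $1+O(L\rho^2)$ and a truncation term. Both results hold even when the Fisher information is polynomially larger. Under standard hardness conjectures they give exact optimal variances. For a sparse spiked matrix of strength $\lambda<1$, the optimal variance is $2(1-\lambda^2)^2$, while the Cramér–Rao bound tends to zero.

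## 1 Introduction

Gaussian mixtures have been fitted by moments since Pearson [19]. Hansen [8] found the best weighting of a given set of moment conditions, but the resulting variance generally exceeds the Cramér–Rao bound. The case for moments is computational, since the likelihood requires an integral over latent variables that may be intractable. Pereira, Kileel and Kolda [20] showed how to match moments without forming moment tensors. Zhang, Mickelin, Xu and Singer [23] added one weight per moment order and proposed this estimator, DGMM, as a compromise between efficiency and cost. Their near-efficiency theorem compares DGMM with GMM and assumes a structural condition on the moment covariance.

At low SNR, the likelihood expands into successive moment discrepancies [9, 4]. Balanov, Bendory and Edidin [1] proved that for a fixed model, as the SNR tends to zero, GMM and order-wise weightings match maximum likelihood to leading order. In high dimension this equivalence can fail. Section 5 gives mixtures whose Cramér–Rao bound is smaller than the GMM variance by a power of the dimension.

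For hypothesis testing, the limits of efficient algorithms are better understood. Moitra and Wein [15] found the optimal error curve in the spiked Wigner model under a strengthened low-degree conjecture. Nagda and Raghavendra [16] used a noise operator to deduce the optimality of low-degree tests for planted clique from the planted clique hypothesis. Nagda and Wein [17] gave reductions between weak and strong testing in additive Gaussian models. These works concern one observation. Marcussen, Putterman and Vadhan [13] characterize efficient testing from many observations through abstract surrogate distributions.

We address the corresponding question for moment estimation: can any efficient algorithm recover the information that GMM and DGMM discard?

### 1.1 Contributions

We show that below the detection threshold it cannot.

- **Optimal weighting.** Throughout the undetectable range of SNR, Hansen's bound is the efficiency bound for computationally bounded estimators. For additive accuracy $\varepsilon$ in the information, $\operatorname{polylog}(1/\varepsilon)$ moment orders suffice in every dimension (Theorems 4.1 and 4.3).
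- **Diagonal weighting.** Well below the threshold, the order-wise weights $1/k!$ are already optimal. No condition on the moment covariance is assumed (Theorem 4.2).
- **Exact gaps.** We compute the optimal variance in two mixtures where the Cramér–Rao bound is out of reach under standard conjectures. In the first, bounded-order GMM stops being optimal exactly at the detection threshold (Section 5).

**Model 1.1 (Gaussian latent-variable mixture).** Let $\theta\in\mathbb R^p$ with $|\theta|\le1$. A latent variable $\omega$ has law $\pi_\theta(\omega)\nu(d\omega)$, where the density $\pi_\theta$ is affine in $\theta$ and $\pi_0=1$. We observe $N$ independent copies of
$$
Y=\rho X_\theta+Z,\qquad X_\theta=b(\omega)+A(\omega)\theta,\qquad Z\sim Q:=\mathcal N(0,I_d),
$$
where $0<\rho<1$ and $Z$ is independent of $\omega$. We assume $\mathbb E_\nu(|b|+\|A\|)^k\le(\Lambda k)^k$ for all $k\ge1$, where $\Lambda\ge\max(d,p)$ is moderate in the sense of Section 2.2. Efficiency is studied at $\theta=0$. Any other interior point can be moved there by an affine change of parameter.

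The model includes location mixtures and orbit recovery. With $X=\mu_h+V_h\zeta$ and $\zeta$ standard normal, it includes the heteroscedastic low-rank mixtures of [23] observed in additive noise, as in [24]. The weights, centers and factors may all be unknown.

**Definition 1.2 (Undetectability).** Fix $q\ge2$ and $B\ge1$. The model is *$(q,B)$-undetectable* if every feasible statistic $f$ satisfies
$$
\sup_{|\theta|\le1}\mathbb E|f(X_\theta+Z)|\le B\|f\|_{L^q(Q)}+\mathrm{negl}. \tag{1.1}
$$

Feasible means efficiently computable. This notion and the negligible term $\mathrm{negl}$ are defined in Section 2.2.

For a test, (1.1) bounds the power by $B\cdot(\text{level})^{1/q}$. It is a quantitative form of algorithmic contiguity (cf. [11]). The condition concerns one observation at amplitude $1$, so $\rho$ is the signal amplitude relative to a level at which detection is still hard. For mixtures of orbits it follows from hardness of strong detection (Proposition 2.3).

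### 1.2 Main results

Table 1 summarizes the results.

| | **DGMM** | **GMM** |
|---|---|---|
| Weighting | $1/k!$ on order $k$ | inverse moment covariance |
| Range covered | $\rho^2\le1/(4L+6)$ | every fixed $\rho<1$ |
| Information an efficient estimator can add | $O(L\rho^2)$ relative, plus $O((2\rho)^{2L+2})$ | $C\exp(-cL^{1/(6q+1)})$ |
| Case study | rank-one heteroscedastic mixture | sparse spiked matrix |
| Best variance of an efficient estimator | $2n^{2/5}$ and $n^{3/5}$ | $2(1-\lambda^2)^2$ |
| Cramér–Rao bound | $n^{-1/5}$ and $n^{-1/5}/2$ | at most $8/n$ |

*Table 1.* Here $L$ is the highest moment order. In the case studies each observation has dimension of order $n^2$, and optimality is conditional on the conjectures stated in Section 5.

### 1.3 Outline

Section 2 contains preliminaries, and Section 3 specifies the DGMM estimator. Section 4 states the general theorems, and Section 5 applies them. Full proofs are in Appendices A and B.

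## 2 Preliminaries

### 2.1 Hermite tensors and the noise operator

For functions, $\|\cdot\|_a$ and $\langle\cdot,\cdot\rangle$ refer to $Q$, and $a'$ is the exponent conjugate to $a$. Tensors carry the Frobenius norm. The Hermite tensors are defined by
$$
e^{\langle x,y\rangle-|x|^2/2}=\sum_{k\ge0}\langle x^{\otimes k},H_k(y)\rangle/k!.
$$
For $|r|\le1$, let $U_rf(y)=\mathbb Ef(ry+\sqrt{1-r^2}Z)$. This operator is self-adjoint, contracts $L^a(Q)$ for $a\ge1$, and multiplies the degree-$k$ Hermite component by $r^k$. We use four classical facts.

- **(F1)** [18] If $1<a\le b$ and $r^2\le(a-1)/(b-1)$, then $\|U_rf\|_b\le\|f\|_a$. A polynomial $u$ of degree at most $k$ satisfies $\|u\|_b\le(b-1)^{k/2}\|u\|_2$ for $b\ge2$.
- **(F2)** [2] If $f\ge0$, $b<a<1$ and $r^2\le(1-a)/(1-b)$, then $\|U_rf\|_b\ge\|f\|_a$. In particular, $\|U_rf\|_{1-1/r}\ge\|f\|_{1-r}$ for $0<r<1$.
- **(F3)** [22, Ch. III] For $q\ge2$, the map $z\mapsto U_{e^{-z}}$ extends holomorphically to $|\arg z|\le\pi/(2q)$, $z\ne0$. Its operator norm on $L^q(Q)$ is bounded there by a constant depending only on $q$.
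- **(F4)** (Bernstein, Markov) A polynomial $F$ of degree $k$ with $|F|\le1$ on $[-1,1]$ has $|F'(0)|\le k$, and $|F''|\le k^4$ on $[-1,1]$.

Write $\mathbb E^{(r)}_\theta f=\mathbb Ef(rX_\theta+Z)$. Then
$$
\mathbb E_\theta^{(rs)}f=\mathbb E_\theta^{(r)}U_sf. \tag{2.1}
$$
We abbreviate $\mathbb E_\theta=\mathbb E_\theta^{(\rho)}$.

### 2.2 Feasible statistics

All objects are sequences indexed by $d\to\infty$. We work in one of two regimes.

- **(P)** *Moderate* means $d^{O(1)}$, and *low degree* means $O(1)$.
- **(QP)** *Moderate* means $\exp((\log d)^{O(1)})$, and *low degree* means $(\log d)^{O(1)}$.

A sequence is *negligible* if its product with every moderate sequence tends to zero. A *circuit of size $t$* is a randomized Boolean circuit with at most $t$ gates. It reads the signs of its real inputs and their binary digits of weight between $2^{-t}$ and $2^t$.

**Definition 2.1.** A statistic $f:\mathbb R^d\to\mathbb R$ is *feasible* if both of the following hold.

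1. $|f(y)|\le M_0(1+|y|)^D$ for some moderate $M_0$ and low degree $D$.
2. For each moderate $M$ there is a moderate $t$ with the following property. Under any mixture of the laws $\mathcal N(x,I_d)$ with $|x|\le M$, some circuit of size $t$ computes $f$ to accuracy $1/M$ with probability at least $1-1/M$.

A family is *uniformly feasible* if its members share these bounds. Circuits are chosen separately for each $d$. Hence an estimate that holds for every feasible sequence holds uniformly over such a family, by selecting its worst member.

**Lemma 2.2.** A low-degree polynomial $u$ is feasible if $\|u\|_2$ or $\mathbb E_0u^2$ is moderate. Feasibility is preserved by:

- linear combinations of moderately many uniformly feasible statistics with moderate coefficients;
- products, positive parts, clipping, and fixed powers $|f|^a$ with $a\ge1$;
- the operators $U_r$, and averaging over a closed subgroup of $O(d)$.

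Let $g$ be Haar distributed on a closed subgroup $\mathcal G\subset O(d)$, and fix $\alpha\in(0,1/2)$. A set $\mathcal X$ of vectors of moderate norm is *$\alpha$-hard* if the following holds for every moderate $t$ and all large $d$. For no $x\in\mathcal X$ can a circuit of size $t$ test $Z$ against $gx+Z$ with both error probabilities at most $\alpha$.

**Proposition 2.3 (Sufficient conditions for undetectability).**

1. If $\mathbb E\exp\langle X_\theta,X'_\theta\rangle\le B^2$ for independent copies and all $|\theta|\le1$, the model is $(2,B)$-undetectable.
2. Let $\mathcal X$ be $\alpha$-hard and fix $r\in[1/2,1)$. Suppose each $X_\theta$ has a $\mathcal G$-invariant law and, except with uniformly negligible probability, lies in $\{\xi gx:|\xi|\le r,\ g\in\mathcal G,\ x\in\mathcal X\}$. Then the model is $(1/(1-r),\,2/\alpha)$-undetectable.

### 2.3 GMM and information bounds

For a unit vector $v\in\mathbb R^p$, put
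$$
\dot{\mathbb E}_vf=\frac{d}{dt}\mathbb E_{tv}f\Big|_{t=0},\qquad \Phi_v(f)=2\dot{\mathbb E}_vf-\mathbb E_0f^2 .
$$
The maximum of $\Phi_v$ over affine functions of $f$ is $(\dot{\mathbb E}_vf)^2/\operatorname{Var}_0f$. Its supremum over all $f$ is the Fisher information in direction $v$.

Let $G$ and $S$ be the Jacobian and covariance of the distinct moment conditions through order $L$. Hansen's information $\mathcal I_L=G^\top S^{-1}G$ satisfies
$$
v^\top\mathcal I_Lv=\max_{\deg u\le L}\Phi_v(u). \tag{2.2}
$$
When it is invertible, the asymptotic covariance of GMM is $V^{(\mathrm{GMM})}=\mathcal I_L^{-1}$.

**Definition 2.4.** A matrix $\mathcal I$ is a *computational information bound* if $\Phi_v(f)\le v^\top\mathcal Iv+\mathrm{negl}$ for every feasible $f$ and every unit vector $v$.

After a polynomial enlargement of $\Lambda$, every $f$ of polynomial growth satisfies (Appendix A)
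$$
|\partial_v\mathbb E_\theta f|,\ |\partial_v^2\mathbb E_\theta f|\le\Lambda\big(\mathbb E_\theta|f|^{4/3}\big)^{3/4},\qquad|\theta|\le1/2. \tag{2.3}
$$
Write $f_{[K]}$ for $f$ clipped to $[-K,K]$. Then (2.3) gives
$$
|\partial_v\mathbb E_\theta(f-f_{[K]})|\le\Lambda(\mathbb E_\theta f^2)^{3/4}K^{-1/2}. \tag{2.4}
$$
It therefore suffices to check Definition 2.4 when $\|f\|_\infty$ is moderate.

## 3 The DGMM estimator for debiased moments

Let $M_k(\theta)=\mathbb EX_\theta^{\otimes k}$, so that $\mathbb E_\theta H_k=\rho^kM_k(\theta)$. We apply order-wise weighting to these debiased moments. (Raw moments are used in [23].) The weights of [23] are
$$
w_k=\frac{\operatorname{Tr}S^{(k,k)}}{\sum_{k'}\|S^{(k,k')}\|_F^2},
$$
where $S^{(k,k')}$ is the covariance block between the tensors of orders $k$ and $k'$. Under pure noise the cross blocks vanish, and $S^{(k,k)}$ is $k!$ times the symmetrization operator. The rule then gives $w_k=1/k!$, a choice also considered in [1]. The estimator minimizes
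$$
\sum_{k=1}^L\frac1{k!}\Big\|\rho^kM_k(\theta)-\frac1N\sum_{i=1}^NH_k(y_i)\Big\|^2 .
$$
This objective depends on $\theta$ only through the scalars $\|M_k(\theta)\|^2$ and $\psi_k(\theta;y_i)$, where
$$
\psi_k(\theta;y)=\langle M_k(\theta),H_k(y)\rangle/k!.
$$
Define
$$
s(y)=\sum_{k=1}^L\rho^k\nabla_\theta\psi_k(0;y),\qquad J=\mathbb E_Q\,ss^\top,\qquad\Omega=\operatorname{Cov}_0(s).
$$
We assume local identifiability, meaning that $J$ is invertible. Then $\Omega$ is invertible too, because $Y$ has a density. Since $\dot{\mathbb E}_vs=Jv$, the sandwich formula gives
$$
V^{(\mathrm{DGMM})}=J^{-1}\Omega J^{-1},\qquad\mathcal I^{(\mathrm{DGMM})}:=J\Omega^{-1}J\preceq\mathcal I_L .
$$

## 4 Statistical properties and computational complexity

The first two theorems bound the information in any feasible statistic of one observation. The third converts these bounds into risk bounds for estimators that use the whole sample in an arbitrary way.

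**Theorem 4.1 (Computational efficiency of GMM).** In regime (QP), suppose Model 1.1 is $(q,B)$-undetectable and $\rho\le\rho_0<1$. There are constants $C,c>0$, depending only on $(q,B,\rho_0)$, such that for every low degree $L$,
$$
\mathcal I_L+C\exp\big(-cL^{1/(6q+1)}\big)I_p
$$
is a computational information bound.

*Proof sketch.* The true score need not be close to any low-degree polynomial. Against feasible statistics, however, the likelihood ratio and its derivative can be replaced by smoothed functions of bounded norm. We regularize their quotient and bound all its derivative tensors independently of $d$. This gives a polynomial approximation accurate enough to transfer back to the true model. See Appendix B.3.

**Theorem 4.2 (Computational efficiency of DGMM).** Suppose Model 1.1 is $(2,B)$-undetectable, $L$ is a low degree, and $\rho^2\le1/(4L+6)$. In regime (P), assume also that $\rho\le d^{-\delta}$ for a fixed $\delta>0$. There is a constant $C$, depending only on $B$, such that
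$$
(1+CL\rho^2)\,\mathcal I^{(\mathrm{DGMM})}+C(2\rho)^{2L+2}I_p
$$
is a computational information bound. Moreover, $\|J^{-1/2}\Omega J^{-1/2}-I_p\|_{\rm op}\le C\rho\sqrt L+\mathrm{negl}$.

*Proof sketch.* The substitute likelihood ratio is close to $1$ in high norms, and its reciprocal has bounded moments. Hence $s$ acts as the score against all feasible statistics. An orthogonal decomposition makes the loss quadratic in the error. See Appendix B.4.

For a unit vector $a$ and an estimator $T$ of $a^\top\theta$, define the local risk
$$
R_N(T)=\sup_{|\theta|\le N^{-1/3}}N\,\mathbb E_\theta(T-a^\top\theta)^2 .
$$

**Theorem 4.3 (Local minimax risk).** Let $N$ be moderate.

1. Let $\mathcal I$ be a computational information bound with eigenvalues in $[\Lambda^{-1},\Lambda]$, and let $N\ge\Lambda^{40}$. Every estimator $T$ computed by a circuit of moderate size satisfies
$$
R_N(T)\ge(1-o(1))\,a^\top\mathcal I^{-1}a .
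$$
2. Let $V$ be $V^{(\mathrm{GMM})}$ or $V^{(\mathrm{DGMM})}$ for a low degree $L$, with eigenvalues in $[\Lambda^{-1},\Lambda]$. Let $N\ge\Lambda^{CL}$, where $C$ is a sufficiently large absolute constant. One Gauss–Newton step for that method from $\theta=0$ has moderate size and local risk $(1+o(1))\,a^\top Va$.

*Proof sketch.* The Hájek projection [7] of an estimator is a feasible statistic of one observation. Its variance and the derivative of its mean are controlled by the local risk. See Appendix B.5.

**Remark 4.4.** Suppose $\mathcal I_{L_0}$ is bounded below by a positive constant for some fixed $L_0$. Under Theorem 4.1, for every $\varepsilon>0$, a fixed number of moment orders gives a polynomial-size estimator (if $\Lambda$ and $N$ are polynomial) within a factor $1+\varepsilon$ of every quasi-polynomial-size estimator. If $\mathcal I_{L_0}^{-1}$ is only moderate, polylogarithmically many orders give the factor $1+o(1)$.

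**Remark 4.5.** The proofs use feasibility only through moderate growth, Lemma 2.2 and (1.1). Under Proposition 2.3(1), inequality (1.1) holds for all statistics. We may then take $f$ to be a clipped score, so Theorems 4.1 and 4.2 bound the Fisher information itself, with no computational hypothesis.

For example, suppose $X=\mu_h+V_h\zeta$ with $|\mu_j|\le1$ and $\|V_j\|_F\le1/2$. Then $\mathbb Ee^{|X|^2/2}\le e\sqrt2$, so $B=4$ works. This gives near-efficiency of DGMM for noisy low-rank mixtures, with constants independent of the dimension, the ranks and the number of components.

## 5 Case studies

### 5.1 A sparse spiked matrix

Fix $\epsilon\in(0,1)$. Let $x\in\mathbb R^n$ be uniform among vectors with $|x|^2=n$ and exactly $\lceil\epsilon n\rceil$ nonzero entries, all of equal magnitude. Each observation is
$$
Y=\lambda W+Z\in\mathbb R^{n\times n},\qquad W=xx^\top/\sqrt{2n},
$$
with a fresh $x$. The parameter is $\lambda>0$, and the signed permutations act transitively on the centers.

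Strong detection is conjectured to require nearly exponential time when $\lambda<1$ [10, 15]. We use the following non-uniform form.

**Conjecture SW.** For each $\lambda<1$, the signal $\lambda W$ is $\alpha$-hard in regime (QP) for some $\alpha>0$.

**Corollary 5.1.**

1. Assume Conjecture SW and fix $\lambda\in(0,1)$. For moderate $N\ge n^C$, with $C$ a large absolute constant, every quasi-polynomial-size estimator of $\lambda$ has local risk at least $2(1-\lambda^2)^2-o(1)$. The variance of GMM tends to $2(1-\lambda^2)^2$ as $n\to\infty$ and then $L\to\infty$.
2. If $16\epsilon\log(2e/\epsilon)<\lambda^2$, the Cramér–Rao bound is at most $8/n$ for large $n$.
3. If $\lambda>1$, then $\mathcal I_L=O(1)$ for each fixed $L$, while a polynomial-time statistic has information at least a constant times $n$.

Parts 2 and 3 are unconditional. Part 3 shows that Theorem 4.1 cannot be extended past the detection threshold.

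### 5.2 A heteroscedastic rank-one mixture

Let $m=\lfloor n^{2/5}\rfloor$ and $d=\binom n2$. For an $m$-subset $S\subset[n]$, let $a_S\in\{0,1\}^d$ indicate the pairs inside $S$. Consider
$$
Y\sim\binom nm^{-1}\sum_S\mathcal N\big(\mu a_S,\ I_d+\sigma^2a_Sa_S^\top\big)
$$
near $\mu=\sigma=n^{-1/10}$.

**Conjecture PC.** There is $\alpha>0$ such that, for every polynomial size bound and all large $n$, no circuit detects a planted $m$-clique in $G(n,1/2)$ with both error probabilities at most $\alpha$.

**Corollary 5.2.** Assume Conjecture PC, and let $N$ be a sufficiently large power of $n$. The smallest local risks of polynomial-size estimators of $\mu$ and $\sigma$ are
$$
(2+o(1))\,n^{2/5}\qquad\text{and}\qquad(1+o(1))\,n^{3/5}.
$$
DGMM with $L=2$ attains both. The Cramér–Rao bounds are $(1+o(1))n^{-1/5}$ and $(\frac12+o(1))n^{-1/5}$.

## 6 Conclusion

Below the detection threshold, Hansen's variance is the efficiency limit for computationally bounded estimation, and at low SNR one weight per moment order reaches it. A gap to the Cramér–Rao bound may remain, but an estimator that narrowed it would yield an efficient detector for a single observation.

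The results are local and do not address how to find a starting point. They require a known Gaussian noise floor, so they do not cover the noise-free singular mixtures of [23]. They also leave open the range in which a signal can be detected but its latent variable cannot be recovered.

## Appendix A. Supporting proofs for model specifications

**Proof of (2.3).** The joint density of $(\omega,Y)$ is $\pi_\theta(\omega)\varphi(y-\rho X_\theta)$, where $\varphi$ is the standard normal density. Its first two derivatives in direction $v$, divided by the density, are
$$
\frac{\partial_v\pi_\theta}{\pi_\theta}+\rho\langle Av,Z\rangle,\qquad
2\rho\frac{\partial_v\pi_\theta}{\pi_\theta}\langle Av,Z\rangle+\rho^2\big(\langle Av,Z\rangle^2-|Av|^2\big).
$$
Nonnegativity of $\pi_\theta$ on the unit ball gives $|\partial_v\pi_\theta|\le1$. Hence $\pi_\theta\in[1/2,3/2]$ for $|\theta|\le1/2$, and both expressions have $L^4$ norm $O(\Lambda^2)$. Apply Hölder's inequality. ∎

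**Proof of Lemma 2.2.** A low-degree polynomial with moderate $L^2(Q)$ norm has moderately many coefficients, each of moderate size, so it is feasible.

Since $|\rho X_0|\le2\Lambda$ with probability at least $1/2$, some $|x|\le2\Lambda$ satisfies $\|u(x+\cdot)\|_2^2\le2\mathbb E_0u^2$. If $\deg u\le L$, the coefficients of $u$ are therefore at most
$$
\Lambda^{O(L)}(\mathbb E_0u^2)^{1/2}. \tag{A.1}
$$
The algebraic operations preserve feasibility by fixed-point arithmetic and a union bound.

To compute $U_rf(Y)$, average $f(rY+\sqrt{1-r^2}Z_i)$ over moderately many independent $Z_i$. Chebyshev's inequality controls the error. Each argument again has a Gaussian mixture law, so the circuit for $f$ applies. The coordinates of the arguments have bounded densities, so the required digits can be computed from moderately many input digits, except with negligible probability. Finally, fix a good realization of the $Z_i$. Group averages are handled in the same way, using $f(g_iY)$. ∎

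**Proof of Proposition 2.3.** The likelihood ratio of $X_\theta+Z$ has squared $L^2(Q)$ norm $\mathbb E\exp\langle X_\theta,X_\theta'\rangle$. Part 1 follows from Cauchy–Schwarz.

For part 2, put $q=1/(1-r)$ and $\beta=1/r-1$, so that $1+1/\beta=q$. Fix $x\in\mathcal X$ and a feasible $f$. Let
$$
m=\mathbb E|f(rgx+Z)|,\qquad u(y)=\mathbb E_g|f(gy)|^q,\qquad F=U_ru .
$$
The statistic $F$ is feasible and invariant. Under $Q$, Markov's inequality gives $F\le(2/\alpha)\|f\|_q^q$ with probability at least $1-\alpha/2$.

Under the alternative, $F$ has the law of $F(x+Z)=U_r[u(rx+\cdot)](Z)$. By (F2) and Jensen's inequality,
$$
\|F(x+\cdot)\|_{-\beta}\ge\|u(rx+\cdot)\|_{1/q}\ge m^q .
$$
Thus $F\ge(\alpha/2)^{1/\beta}m^q$ with probability at least $1-\alpha/2$.

Suppose the second threshold exceeded the first by an inverse-moderate amount for infinitely many $d$. Comparing a circuit for $F$ with their midpoint would then contradict hardness. Hence
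$$
m\le(2/\alpha)\|f\|_q+\mathrm{negl},
$$
uniformly in $x$. Applying this to $U_{\xi/r}|f|$ gives the same bound at each amplitude $|\xi|\le r$. Now average over the orbit of $X_\theta$. The exceptional event contributes negligibly, by Cauchy–Schwarz and the growth bound on $f$. ∎

## Appendix B. Supporting proofs for statistical properties and computational complexity

Constants $C,c>0$ may change between lines and never depend on $d$ or $p$.

### B.1 Dimension-free polynomial approximation

The first lemma adapts the heat-smoothing argument of Mendel and Naor [14].

**Lemma B.1.** For $q\ge2$, $\tau>0$, $L\ge0$ and $f\in L^q(Q)$, some polynomial $u$ of degree at most $L$ satisfies
$$
\|U_{e^{-\tau}}f-u\|_q\le C\exp\big(-cL\min(\tau,1)^q\big)\|f\|_q .
$$
The constants depend only on $q$.

*Proof.* By the semigroup property, assume $\tau\le1$. By Hahn–Banach it suffices to bound $F(\tau)$, where
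$$
F(z)=\langle U_{e^{-z}}f,h\rangle,\qquad\|f\|_q=\|h\|_{q'}=1,
$$
and $h$ annihilates all polynomials of degree at most $L$.

Put $z_0=\frac12\log(q-1)$. By (F1), $\|U_{e^{-z_0}}h\|_2\le1$, and this function has no Hermite components of degree at most $L$. So $|F(z)|\le e^{-L(\operatorname{Re}z-z_0)}$ when $\operatorname{Re}z\ge z_0$.

Let $R=2(z_0+1)$. Consider the bounded holomorphic function $F(z)\exp(L(z/R)^q)$ on the sector $|z|\le R$, $|\arg z|\le\pi/(2q)$. On the two radii the exponential has modulus one, so (F3) bounds the function by $C$. On the arc, $\operatorname{Re}z\ge z_0+1$, so the function is bounded by $1$. The maximum principle gives $|F(\tau)|\le C\exp(-L(\tau/R)^q)$. ∎

**Lemma B.2 (Quotients of smoothed functions).** Fix $r\in(0,1)$ and $q\ge2$. Let $M\ge e$, and let $w,\tilde w$ be measurable with $1/M\le w\le M$ and $|\tilde w|\le w$. Then $F=U_r\tilde w/U_rw$ is within $1/M$, in $L^q(Q)$, of a polynomial of degree at most $C(\log M)^{3q+1}$. Here $C$ depends only on $(q,r)$.

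*Proof.* **Derivatives.** Put $\bar r=\sqrt{1-r^2}$. Gaussian integration by parts gives
$$
\nabla^kU_rw(y)=(r/\bar r)^k\,\mathbb E[H_k(Z)\,w(ry+\bar rZ)].
$$
Let $a=2\log M$. The variable $w(ry+\bar rZ)/U_rw(y)$ has mean one and is at most $M^2$. Its $L^{a'}$ norm is therefore at most $M^{2/a}=e$. For a unit symmetric tensor $\Xi$, (F1) gives $\|\langle\Xi,H_k\rangle\|_a\le a^{k/2}\sqrt{k!}$. With $\kappa=\max(1,r/\bar r)\sqrt a$, Hölder's inequality yields the pointwise bounds
$$
\|\nabla^kU_rw\|,\ \|\nabla^kU_r\tilde w\|\le e\,k!\,\kappa^k\,U_rw .
$$
Apply the Leibniz rule to $F\cdot U_rw=U_r\tilde w$. The numbers $c_k=\sup_y\|\nabla^kF(y)\|/(k!\kappa^k)$ satisfy
$$
c_0\le1,\qquad c_k\le e+e\sum_{j<k}c_j .
$$
By induction, $c_k\le8^k$.

**Hermite tail.** Let $F_j$ be the Hermite components of $F$. For every $m\ge1$,
$$
\sum_{j\ge m}(j/e)^m\|F_j\|_2^2\le\sum_{j\ge m}\frac{j!}{(j-m)!}\|F_j\|_2^2=\mathbb E_Q\|\nabla^mF\|^2\le(8\kappa m)^{2m}.
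$$
With $j_0=e(2^{q+3}\kappa m)^2$, the components of degree at least $j_0$ therefore have total $L^2$ norm at most $2^{-qm}$.

**Approximation in $L^q$.** Put $\tau=2^{-q}/j_0$ and $U=U_{e^{-\tau}}$. The operator $(1-U)^m$ has multiplier at most $\min(1,\tau j)^m$ on degree $j$. Hence
$$
\|(1-U)^mF\|_2\le2^{1-qm},\qquad\|(1-U)^mF\|_\infty\le2^m .
$$
Interpolation gives $\|(1-U)^mF\|_q\le2^{1-m}$.

Also, $F-(1-U)^mF=U\tilde F$ for some $\tilde F$ with $\|\tilde F\|_\infty\le2^m$. By Lemma B.1, $F$ is within $2^{1-m}+C2^me^{-cL\tau^q}$ of a polynomial of degree $L$. Take $m=\lceil\log_2(4M)\rceil$ and $L=\lceil Cm\tau^{-q}\rceil$. Since $\tau^{-1}\le C(\log M)^3$, the claim follows. ∎

### B.2 Consequences of undetectability

The next lemma is a version of the Hahn–Banach argument for dense models [6, 21].

**Lemma B.3.** Let $f_1,\dots,f_m$ be uniformly feasible, with $m$ moderate. Suppose a linear functional $\mathcal D$ satisfies $\mathcal Df\le C\|f\|_q+\mathrm{negl}$ on feasible statistics. Then some $g$ with $\|g\|_{q'}\le C$ satisfies
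$$
\max_i|\mathcal Df_i-\langle g,f_i\rangle|=\mathrm{negl}.
$$
If $\mathcal Df\le C\|f_+\|_q+\mathrm{negl}$, one can take $g\ge0$.

*Proof.* The vectors $(\langle g,f_i\rangle)_i$ with $\|g\|_{q'}\le C$ form a compact convex set. The distance from $(\mathcal Df_i)_i$ to this set is
$$
\max_{|z|\le1}\{\mathcal Df_z-C\|f_z\|_q\},\qquad f_z=\sum_iz_if_i .
$$
This is negligible because $f_z$ is feasible. Imposing $g\ge0$ replaces $\|f_z\|_q$ by $\|(f_z)_+\|_q$. ∎

Apply the lemma to $\mathbb E_0^{(1)}$ and the statistics $1,U_\rho f_i$, and normalize $g$. For any such family this gives a *substitute likelihood ratio*
$$
\ell=U_\rho g,\quad g\ge0,\quad\|g\|_1=1,\quad\|g\|_{q'}\le2B,\quad\mathbb E_0f_i=\langle\ell,f_i\rangle+\mathrm{negl}. \tag{B.1}
$$
We also use the following consequence of Taylor's formula with step $\sqrt\eta$:
$$
|R|\le\eta\le\tfrac14\ \text{ and }\ |R''|\le M_0\ \text{ on }[-\tfrac12,\tfrac12]\quad\Longrightarrow\quad|R'(0)|\le(2+M_0)\sqrt\eta . \tag{B.2}
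$$

In the next two lemmas we work in regime (QP), with a $(q,B)$-undetectable model and fixed $\rho\in(0,1)$.

**Lemma B.4.** For feasible $f$, unit $v$ and $|t|\le1$,
$$
|\mathbb E_{tv}f-\mathbb E_0f-t\dot{\mathbb E}_vf|\le Ct^2\|f\|_q+\mathrm{negl},\qquad|\dot{\mathbb E}_vf|\le C\|f\|_q+\mathrm{negl}.
$$

*Proof.* Lemma B.1 gives polynomials $u_k$ of degree at most $k$ with $\|U_\rho f-u_k\|_q\le Ce^{-ck}\|f\|_q$. Put
$$
F(t)=\mathbb E_{tv}f,\qquad F_k(t)=\mathbb E^{(1)}_{tv}u_k .
$$
Each $F_k$ is a polynomial of degree at most $k+1$, and $F_0$ is constant. For any low degree $D$, (1.1) and (2.1) give
$$
\sup_{|t|\le1}|F-F_k|\le Ce^{-ck}\|f\|_q+\mathrm{negl},\qquad k\le D.
$$
Apply (F4) to each $F_k-F_{k-1}$ and sum. This gives $|F_D''|\le C\|f\|_q+\mathrm{negl}$ on $[-1,1]$.

By (2.3), $(F-F_D)''$ has a moderate bound on $[-\frac12,\frac12]$ that does not depend on $D$. By (B.2), a suitable low degree $D$ makes both $F-F_D$ and $(F-F_D)'(0)$ smaller than any prescribed inverse-moderate sequence. Taylor's formula for $F_D$ now proves the first claim. The second follows by taking $t=1$ and using (1.1). ∎

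**Lemma B.5.** Let $\gamma=(1-\rho)/(2q)$. For feasible $f$ with moderate supremum norm, and moderate $K\ge1$,
$$
|\dot{\mathbb E}_v(f-f_{[K]})|\le CK^{-2\gamma}(\mathbb E_0f^2)^{1/2+\gamma}+\mathrm{negl}.
$$

*Proof.* First let $0\le\phi\le1$ be feasible, and take $\ell$ from (B.1) for $\phi$. Log-convexity of norms gives $\|g\|_{1-\rho}\ge c$. Then (F2) gives $\mathbb E_Q\ell^{1-1/\rho}\le C$. By Hölder's inequality,
$$
\mathbb E_Q\phi\le\langle\ell,\phi\rangle^{1-\rho}\big(\mathbb E_Q\ell^{1-1/\rho}\big)^\rho\le C(\mathbb E_0\phi)^{1-\rho}+\mathrm{negl}.
$$
Writing $a=\mathbb E_0\phi$, we obtain $\|\phi\|_q\le Ca^{2\gamma}+\mathrm{negl}$. Since $\mathbb E_{\pm tv}\phi\ge0$, Lemma B.4 implies
$$
t|\dot{\mathbb E}_v\phi|\le a+Ct^2a^{2\gamma}+\mathrm{negl},\qquad0<t\le1 .
$$
Take $t=\max(a,1/M)^{1/2-\gamma}$ for an arbitrary moderate $M\ge1$. This gives
$$
|\dot{\mathbb E}_v\phi|\le C(\mathbb E_0\phi)^{1/2+\gamma}+\mathrm{negl}.
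$$

Now write
$$
(f-K)_+=\sum_{j\ge0}2^jK\phi_j,\qquad\phi_j=\min\{(f/(2^jK)-1)_+,1\}.
$$
Only the terms with $2^jK\le\|f\|_\infty$ are nonzero, and $\mathbb E_0\phi_j\le\mathbb E_0f^2/(2^jK)^2$. Sum the resulting geometric series, and repeat for $-f$. ∎

### B.3 Proof of Theorem 4.1

Replacing $X_\theta$ by $(\rho/\rho_0)X_\theta$ preserves (1.1), by (2.1). We may therefore assume $\rho=\rho_0$. Let $f$ be feasible with moderate supremum norm, and let $\varepsilon\le1/2$ be inverse-moderate.

**Step 1: clipping.** Lemmas B.4 and B.5 with $K=1$ give
$$
|\dot{\mathbb E}_vf|\le C+C(\mathbb E_0f^2)^{1/2+\gamma},\qquad\gamma\le1/4.
$$
Hence $\Phi_v(f)\le C$, and $\Phi_v(f)\le0$ unless $\mathbb E_0f^2\le C$. Assume the latter.

Put $K=\varepsilon^{-1/(2\gamma)}$. Lemma B.5 gives $\Phi_v(f)\le\Phi_v(f_{[K]})+C\varepsilon+\mathrm{negl}$. So we may assume $|f|\le K$.

**Step 2: substitutes.** Set $r=\sqrt\rho$ and
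$$
\delta=\varepsilon/K^2,\qquad H=(\varepsilon\delta^2)^{-(q-1)},\qquad M=3H .
$$
Let $L_\varepsilon$ be the degree supplied by Lemma B.2 for this $M$ and the exponent $2q$. Then
$$
L_\varepsilon\le C(\log(1/\varepsilon))^{6q+1}.
$$
This degree is fixed before the substitutes are chosen.

Apply Lemma B.3 to $\mathbb E_0^{(r)}$ and to its derivative in direction $v$. The hypotheses hold by (1.1) and by Lemma B.4 at amplitude $r$. As the family, use the images under $U_r$ of $f$, $f^2$, and an orthonormal Hermite basis through degree $2L_\varepsilon$.

We obtain $g\ge0$ and $\tilde g$, both with $L^{q'}$ norm at most $C$. Define
$$
\Psi(\phi)=2\langle U_r\tilde g,\phi\rangle-\langle U_rg,\phi^2\rangle .
$$
By (2.1), $\Psi$ agrees with $\Phi_v$, up to a negligible error, at $f$ and at all polynomials of degree at most $L_\varepsilon$ with moderate norm.

**Step 3: the best statistic for the substitute.** Put
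$$
\tilde w=\tilde g_{[H]},\qquad w=g_{[H]}+\delta(1+|\tilde w|),\qquad
\Psi^*(\phi)=2\langle U_r\tilde w,\phi\rangle-\langle U_rw,\phi^2\rangle .
$$
Pointwise maximization shows that $\Psi^*$ is largest at $f^*=U_r\tilde w/U_rw$. This function satisfies $|f^*|\le1/\delta$. The truncation errors obey
$$
\|g-g_{[H]}\|_1+\|\tilde g-\tilde w\|_1\le CH^{1-q'}=C\varepsilon\delta^2 .
$$
Using $|f|\le K$ in the first line below and $|f^*|\le1/\delta$ in the second, we get
$$
\Psi(f)\le\Psi^*(f)+CK\varepsilon\delta^2+C\delta K^2\le\Psi^*(f^*)+C\varepsilon,
$$
$$
\Psi^*(f^*)\le\Psi(f^*)+C\varepsilon\delta^2(\delta^{-1}+\delta^{-2})\le\Psi(f^*)+C\varepsilon .
$$

**Step 4: replacement by a polynomial.** Lemma B.2 applies to the pair $(w,\delta\tilde w)$. It gives a polynomial $u$ of degree at most $L_\varepsilon$ with
$$
\|u-f^*\|_{2q}\le1/(M\delta)\le\varepsilon\delta.
$$
Consequently $\|u^2-(f^*)^2\|_q\le3\varepsilon$, and Hölder's inequality gives $|\Psi(u)-\Psi(f^*)|\le C\varepsilon$. The norm of $u$ is moderate. Combining the four steps with (2.2),
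$$
\Phi_v(f)\le\Phi_v(u)+C\varepsilon+\mathrm{negl}\le v^\top\mathcal I_{L_\varepsilon}v+C\varepsilon+\mathrm{negl}.
$$
Given $L$, take $\varepsilon=\exp(-cL^{1/(6q+1)})$ with $c$ small enough that $L_\varepsilon\le L$. If this $\varepsilon$ exceeds $1/2$, the bound $\Phi_v(f)\le C$ from Step 1 suffices. ∎

### B.4 Proof of Theorem 4.2

**Step 1: expansion of the derivative.** Write $\psi_k(\theta)=\psi_k(\theta;\cdot)$. A polynomial $\phi$ of degree at most $D$ satisfies
$$
\mathbb E_\theta^{(1)}\phi=\sum_{k\le D}\langle\psi_k(\theta),\phi\rangle .
$$
Applying (1.1) to $\psi_k(\theta)/\|\psi_k(\theta)\|_2$ gives $\|\psi_k(\theta)\|_2\le2B$ for low degrees $k$. The map $t\mapsto\psi_k(tv)$ is a polynomial of degree at most $k+1$, so (F4) gives $\|\partial_v\psi_k(0)\|_2\le2B(k+1)$.

For feasible $f$, apply (1.1) to the part of $U_\rho f$ above degree $D$. This yields
$$
\Big|\mathbb E_{tv}f-\sum_{k\le D}\rho^k\langle\psi_k(tv),f\rangle\Big|\le B\rho^{D+1}\|f\|_2+\mathrm{negl}.
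$$
By (2.3) and (F4), the second derivative of this difference has a moderate bound independent of $D$. Given any moderate $M$, (B.2) therefore provides a low degree $D$ with
$$
|\dot{\mathbb E}_vf-\langle u+h,f\rangle|\le1/M,\qquad u=v^\top s,\qquad h=\sum_{L<k\le D}\rho^k\partial_v\psi_k(0).
$$
This is where regime (P) needs $\rho\le d^{-\delta}$. By (F1) and $\rho^2\le1/10$,
$$
\|h\|_4\le\sum_{k>L}2B(k+1)(\sqrt3\rho)^k\le C(2\rho)^{L+1}.
$$

**Step 2: $u$ acts as the score.** Take $\ell$ from (B.1) for the statistics $f^2$ and $fu$. Log-convexity gives $\|g\|_{1/2}\ge\|g\|_2^{-2}$. Since $\rho^2(4L+6)\le1$, (F1) and (F2) imply
$$
\|\ell-1\|_{4L+4}\le2B\rho\sqrt{4L+3},\qquad\|1/\ell\|_{2L+2}\le4B^2,\qquad\|u\|_{2+2/L}\le e\|u\|_2 . \tag{B.3}
$$
Hölder's inequality gives
$$
\mathbb E_Q\frac{(u(1-\ell)+h)^2}{\ell}\le\Delta^2:=CL\rho^2\,v^\top Jv+C(2\rho)^{2L+2}.
$$
By Cauchy–Schwarz, and because $M$ was arbitrary,
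$$
|\dot{\mathbb E}_vf-\mathbb E_0[fu]|\le\Delta(\mathbb E_0f^2)^{1/2}+\mathrm{negl}. \tag{B.4}
$$

**Step 3: orthogonal decomposition.** Let $f_\parallel$ be the projection of $f$ onto $\operatorname{span}(1,s_1,\dots,s_p)$, for the inner product given by $\mathbb E_0$. Put $f_\perp=f-f_\parallel$. Both are feasible by Lemma 2.2, and
$$
\Phi_v(f)=\Phi_v(f_\parallel)+\Phi_v(f_\perp).
$$
The first term is at most $\max_z(2z^\top Jv-z^\top\Omega z)=v^\top\mathcal I^{(\mathrm{DGMM})}v$. Since $\mathbb E_0[f_\perp u]=0$, (B.4) bounds the second by $\Delta^2+\mathrm{negl}$.

**Step 4: comparison of $\Omega$ and $J$.** Let $u=z^\top s$ with $\|u\|_2=1$, and take $\ell$ from (B.1) for $u$ and $u^2$. By (B.3),
$$
|\mathbb E_0u^2-1|\le C\rho\sqrt L+\mathrm{negl},\qquad|\mathbb E_0u|\le C\rho\sqrt L+\mathrm{negl}.
$$
This proves the stated bound on $\Omega$. It also gives $\Omega\preceq CJ$, hence $J\preceq C\mathcal I^{(\mathrm{DGMM})}$. Substituting this into $\Delta^2$ completes the proof. ∎

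### B.5 Proof of Theorem 4.3

**Part 1.** Let $v=\mathcal I^{-1}a/|\mathcal I^{-1}a|$ and $\iota=v^\top\mathcal Iv$. Then
$$
(a^\top v)^2/\iota=a^\top\mathcal I^{-1}a,\qquad a^\top v\ge\Lambda^{-2}.
$$
Put $r=N^{-1/3}$, and let $T'$ be $T/(a^\top v)$ clipped to $[-r,r]$. It suffices to show
$$
R:=\sup_{|t|\le r}N\,\mathbb E_{tv}(T'-t)^2\ge(1-o(1))/\iota .
$$
We may assume $R\le\Lambda$.

The function $m(t)=\mathbb E_{tv}T'$ satisfies $|m(t)-t|\le\sqrt{R/N}$. By the mean value theorem, some $|t_*|\le r$ has
$$
m'(t_*)\ge1-\sqrt R\,N^{-1/6}=1-o(1).
$$
Define
$$
f(y)=\sum_{i=1}^N\big(\mathbb E_{t_*v}[T'\mid y_i=y]-m(t_*)\big).
$$
This statistic is feasible. Indeed, average the circuit over moderately many draws of the other observations, and fix a good set of draws.

The centered conditional expectations are orthogonal projections of $T'$ onto mutually orthogonal subspaces. Bessel's inequality and Cauchy–Schwarz give
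$$
\mathbb E_{t_*v}f^2\le N\operatorname{Var}_{t_*v}T'\le R.
$$
By the product rule, the derivative of $t\mapsto\mathbb E_{tv}f$ at $t_*$ equals $m'(t_*)$.

Let $\phi=f_{[\Lambda^5]}$. By (2.4), clipping changes this derivative by $o(1)$. By (2.3), moving from $t_*$ to $0$ changes the derivative by at most $\Lambda^6r$, and the second moment by at most $\Lambda^{11}r\le\Lambda^{-2}$. Thus
$$
\dot{\mathbb E}_v\phi\ge1-o(1),\qquad\mathbb E_0\phi^2\le R+\Lambda^{-2}.
$$
Definition 2.4 applied to $\iota\phi$ gives
$$
2\iota(1-o(1))-\iota^2(R+\Lambda^{-2})\le\iota+\mathrm{negl}.
$$
Since $\Lambda^{-1}\le\iota\le\Lambda$, the claim follows.

**Part 2.** The estimator is $N^{-1}\sum_iu(y_i)$ for a polynomial $u$ of degree at most $L$ with
$$
\mathbb E_0u=0,\qquad\nabla_\theta\mathbb E_\theta u|_{0}=a,\qquad\mathbb E_0u^2=a^\top Va.
$$
By (A.1) and (2.3), its bias for $|\theta|\le r$ is at most $\Lambda^{O(L)}r^2$. Likewise, $\operatorname{Var}_\theta u$ differs from $a^\top Va$ by at most $\Lambda^{O(L)}r$. The local risk is therefore within $\Lambda^{O(L)}N^{-1/3}$ of $a^\top Va$. Evaluation with moderately many digits changes it negligibly. ∎

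### B.6 Proof of Corollary 5.1

In this proof $\mathbb E_\lambda$ denotes expectation at strength $\lambda$. Information is measured with respect to $\lambda$, and $\psi_k=\langle\mathbb EW^{\otimes k},H_k\rangle/k!$.

**Limiting moments.** Take independent spikes $x_1,\dots,x_l$ and condition on their supports. The vector of overlaps $(\langle x_i,x_j\rangle/\sqrt n)_{i<j}$ is a sum of $n$ independent centered vectors of size $O(n^{-1/2})$. Its covariance is diagonal and tends to the identity in probability. So the overlaps converge, with all moments, to independent standard normals.

It follows that, coefficient by coefficient in $z_1,\dots,z_l$,
$$
\mathbb E_Q\prod_i\sum_kz_i^k\psi_k=\mathbb E\exp\sum_{i<j}z_iz_j\langle W_i,W_j\rangle\longrightarrow\prod_{i<j}(1-z_iz_j)^{-1/2}=\mathbb E\prod_i\mathcal L_{z_i}.
$$
Here, for independent standard normals $\zeta_k$,
$$
\mathcal L_z=\exp\sum_{k\ge1}\Big(\frac{z^k\zeta_k}{\sqrt{2k}}-\frac{z^{2k}}{4k}\Big).
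$$
Thus the joint moments of the $\psi_k$ converge to those of the Taylor coefficients of $\mathcal L_z$. That Taylor series converges in $L^4$ for $|z|<1$, because $\|\mathcal L_z\|_{L^4}$ is locally bounded there.

**Comparison of norms.** Let $\deg f\le L$. Hermite expansion conditional on $W$, followed by Jensen's inequality, gives
$$
\mathbb E_\lambda f^2\ge\sum_j\frac{\|\mathbb E_\lambda\nabla^jf\|^2}{j!},\qquad
\mathbb E_\lambda\nabla^jf=\sum_i\frac{\lambda^i}{i!}(\mathbb E_Q\nabla^{i+j}f)[\mathbb EW^{\otimes i}].
$$
The second identity is a triangular system with unit diagonal and bounded coefficients. Hence, for every fixed $\lambda$ and $L$,
$$
\|f\|_2^2\le C_{L,\lambda}\,\mathbb E_\lambda f^2. \tag{B.5}
$$

**Part 1.** Taking the formal logarithm expresses $\zeta_k$ as a polynomial in the Taylor coefficients of $\mathcal L_z$. Let $\hat\zeta_k$ be the same polynomial in $\psi_1,\dots,\psi_k$. It has degree at most $k$ in $y$. Put
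$$
s_m=\sum_{k\le m}\sqrt{k/2}\,\lambda^{k-1}\Big(\hat\zeta_k-\frac{\lambda^k}{\sqrt{2k}}\Big),\qquad
\ell_D=\sum_{k\le D}\lambda^k\psi_k,\qquad
\iota_m=\frac12\sum_{k\le m}k\lambda^{2k-2}.
$$
Polynomials $\phi$ of degree at most $D$ satisfy $\mathbb E_\lambda\phi=\langle\ell_D,\phi\rangle$. Under the density $\mathcal L_\lambda$, the $\zeta_k$ are independent normals with means $\lambda^k/\sqrt{2k}$. Letting $n\to\infty$ and then $D\to\infty$, we get
$$
\mathbb E_\lambda s_m^2\to\iota_m,\qquad\langle\partial_\lambda\ell_m,s_m\rangle\to\iota_m.
$$
Hence $\liminf_n\mathcal I_L\ge\iota_L$.

Conversely, for $\deg f\le L$ and $D\ge L+m$,
$$
\partial_\lambda\mathbb E_\lambda f-\mathbb E_\lambda[fs_m]=\langle f,\ \partial_\lambda\ell_D-s_m\ell_D\rangle .
$$
The limit of $s_m$ is the $m$-th partial sum of $\partial_\lambda\log\mathcal L_\lambda$. So $\|\partial_\lambda\ell_D-s_m\ell_D\|_2\to0$ as $n$, $D$ and $m$ tend to infinity, in that order. By (B.5) and Cauchy–Schwarz,
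$$
\limsup_n\mathcal I_L\le\iota_\infty=\frac1{2(1-\lambda^2)^2}.
$$

Choose $\rho,r\in[1/2,1)$ and $\delta>0$ with $(\lambda+\delta)/(\rho r)<1$, and set $X_\theta=(\lambda+\delta\theta)W/\rho$. Conjecture SW and Proposition 2.3 give undetectability. Apply Theorems 4.1 and 4.3 for each fixed $L$, and let $L\to\infty$.

**Part 2.** Let $f(y)=\max_{W'}\langle W',y\rangle/|W'|^2$, where $W'$ ranges over the centers and $|W'|^2=n/2$. The law of $f(Y)$ does not depend on the spike. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}_\lambda f\le2/n$.

The mean $F(\lambda)=\mathbb E_\lambda f$ is convex and at least $\lambda$. There are at most $(2e/\epsilon)^{\lceil\epsilon n\rceil}$ centers, so
$$
F(0)\le2\sqrt{\epsilon\log(2e/\epsilon)}+o(1)\le\lambda/2.
$$
Thus $F'(\lambda)\ge1/2$, and the Fisher information is at least $n/8$.

**Part 3.** For $\deg f\le L$ we have $|\partial_\lambda\mathbb E_\lambda f|\le\|\partial_\lambda\ell_L\|_2\|f\|_2$. With (B.5), this gives $\mathcal I_L=O(1)$.

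The largest eigenvalue of $(Y+Y^\top)/\sqrt{2n}$ has variance at most $2/n$. Its mean is convex in $\lambda$ and tends to $\lambda+1/\lambda$ for $\lambda>1$ [5]. The derivative of the mean therefore tends to $1-\lambda^{-2}>0$. ∎

### B.7 Proof of Corollary 5.2

**Undetectability.** We use the standard change of measure from [12, 3]. Let $\varphi$ be the univariate standard normal density. Let $p_1$ be the density of $\mathcal N(1/\log n,1)$, conditioned on the set where that density is at most $\frac32\varphi$. The discarded mass is negligible, so $p_1\le2\varphi$.

Replace each edge of a graph by a draw from $p_1$, and each non-edge by a draw from $2\varphi-p_1$. This maps $G(n,1/2)$ to $Q$. It maps the planted graph to $a_S/\log n+Z$, up to negligible total variation. Conjecture PC thus makes $a_S/\log n$ hard in regime (P), with a smaller $\alpha$.

Take $\rho=n^{-1/20}$ and
$$
X_\theta=n^{-1/20}\big(1+\theta_1+(1+\theta_2)\zeta\big)a_S,\qquad\zeta\sim\mathcal N(0,1).
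$$
The scalar coefficient has absolute value at most $1/(2\log n)$, except with negligible probability. Proposition 2.3 with $r=1/2$ gives $(2,B)$-undetectability.

**The DGMM variance.** Let $\xi=\mu+\sigma\zeta$. In the coordinates $(\mu,\sigma)$,
$$
J=\sum_{k=1}^L\frac{\mathbb E\langle a_S,a_{S'}\rangle^k}{k!}\,(\nabla\mathbb E\xi^k)(\nabla\mathbb E\xi^k)^\top .
$$
We have $\mathbb E\langle a_S,a_{S'}\rangle=\binom m2^2/\binom n2$ and $\mathbb P(|S\cap S'|=i)\le(m^2/n)^i/i!$. Intersections of size at least three therefore contribute a lower-order term, and for each fixed $k\ge1$,
$$
\mathbb E\langle a_S,a_{S'}\rangle^k\sim\eta:=n^{-2/5}/2 .
$$
For fixed $L\ge2$ it follows that
$$
J_{11}\sim\eta,\qquad J_{22}\sim2\eta\sigma^2,\qquad J_{12}=O(\eta\sigma^2).
$$
Theorem 4.2 gives $V^{(\mathrm{DGMM})}=(1+o(1))J^{-1}$ in the Loewner order. Its diagonal entries are asymptotic to $2n^{2/5}$ and $n^{3/5}$.

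In the coordinates $\theta$, the least eigenvalue of $J$ has order $n^{-4/5}$. For $L=8$ we have $(2\rho)^{2L+2}=O(n^{-9/10})$. So $(1+o(1))J$ is a computational information bound. Theorem 4.3 gives the lower bounds with $L=8$ and their attainment with $L=2$.

**The Fisher information.** Let $\hat S$ maximize $|\langle a_{S'},Y\rangle|$ over $m$-subsets $S'$. Put
$$
\hat\xi=\frac{\langle a_{\hat S},Y\rangle}{\binom m2},\qquad\Delta=\max_{S'}\frac{|\langle a_{S'},Z\rangle|}{\binom m2}.
$$
Then $|\hat\xi|\ge|\xi|-\Delta$, and $|\hat\xi-\beta\xi|\le\Delta$ for some $\beta\in[0,1]$. Hence $|\hat\xi-\xi|\le3\Delta$.

The Gaussian maximal inequality gives $\|\Delta\|_{L^4}=O(\sqrt{(\log n)/m})=o(\sigma)$. So $\zeta$ is approximated in $L^4$ by a function of $Y$. The score of $Y$ is the conditional expectation of $\sigma^{-1}(\zeta,\zeta^2-1)$ given $Y$. The Fisher information is therefore $\sigma^{-2}(\operatorname{diag}(1,2)+o(1))$, which gives the stated Cramér–Rao bounds. ∎
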